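# Tight Regret Bounds for Finite-Horizon Markov Decision Processes with Multi-Output Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-output Gaussian processes (GPs) let a reinforcement learning (RL) agent model rewards and transitions jointly. Bayrooti et al. (2025) bound the regret in this model by an information gain that grows with the number of outputs and shrinks when they are correlated. We determine how the *optimal* regret depends on the outputs. Consider deterministic problems with $N$ actions, horizon $H$, Lipschitz optimal value functions and kernel $\mathbf A\kappa$, where the matrix $\mathbf A$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Up to a logarithmic factor, the optimal regret over $K$ episodes is $HW_K\sqrt{\lambda_1+\dots+\lambda_m}$, where $m=\lceil H\log_2N\rceil$ and $W_K$ is determined by the scalar kernel $\kappa$. For learners that fix a Markov policy before each episode, as Thompson sampling does, it is $HW_K\sqrt{\operatorname{tr}\mathbf A}$. The number of outputs can therefore be removed from the regret, but only by learning within episodes. For given marginal variances, independent outputs are the easiest case.

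## 1 Introduction

A model-based agent in a continuous environment has to predict a reward and every coordinate of the next state. GPs supply such predictions together with their uncertainty. The usual regret analysis charges the agent for the Euclidean norm of the prediction error, so each uncertain coordinate adds to the bound. Is this charge necessary?

Bayrooti et al. (2025) study deterministic episodic Markov decision processes (MDPs) drawn from a multi-output GP. They assume that value functions have gradients bounded by $u_G$ and Hessians bounded by $u_H$. For their Thompson sampling algorithm, RL-GPS, they state a regret bound $\tilde{\mathcal O}(\sqrt{T\Gamma(T)})$, where $T=KH$ and $\Gamma$ is the multi-output information gain. With $d$ independent outputs, $\Gamma$ is $d$ times the scalar gain, and correlations reduce it. This suggests that many independent outputs are the hard case.

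We show that the optimal regret behaves differently. It depends on whether the agent can use what it has seen earlier in the current episode.

### 1.1 Contributions

We prove lower bounds, and upper bounds that match them up to a factor of order $\sqrt{\log K}$, for every Hölder base kernel and every output spectrum. For $u_G\ge1$ and $H\ge4$, the rates are as follows.

| Learners | Optimal worst-case regret |
|---|---|
| All learners | $u_GHW_K\sqrt{\lambda_1+\dots+\lambda_m}$ |
| One Markov policy per episode | $u_GHW_K\sqrt{\operatorname{tr}\mathbf A}$ |

The first row holds for every $u_H>0$. The second holds whenever its value exceeds $Ku_G^2/u_H$, and hence always if only the gradient is bounded. Its lower bound applies to RL-GPS and needs only two actions and four steps.

The main difficulty is the upper bound in the first row. Only *optimal* values are Lipschitz, so the return of a fixed action sequence can be arbitrarily sensitive to the model. A feedback policy avoids this problem, but the second row shows that it pays for the whole trace. Our algorithm instead takes a vote among optimistic models and conditions them on slightly shifted observations. Its guarantee (Theorem 1) involves only the operator norm of the posterior covariance. It holds for general matrix-valued kernels and uses no covering argument.

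### 1.2 Related work

**RL with GP models.** Chowdhury and Gopalan (2019), Curi et al. (2020) and Kakade et al. (2020) bound the regret for kernel dynamics with process noise. In that setting Flynn et al. (2026) obtain Bayesian regret $\tilde{\mathcal O}(H\sqrt{\gamma_TT})$ for posterior sampling, where $\gamma_T$ is an information gain. These bounds depend on the number of outputs. In multi-task optimization, Chowdhury and Gopalan (2021) use the operator norm of the posterior covariance, but their confidence radius contains the full information gain. Iwazaki (2025) gives nearly optimal rates for scalar noise-free bandits, and we use his estimate of $W_K$. We know of no earlier matching bounds in terms of the output spectrum.

**Learning within episodes.** Bayes-optimal policies generally depend on the history (Duff, 2002). In tabular MDPs this does not change the minimax rate, because the lower bounds also cover history-dependent learners (Domingues et al., 2021). Here the ratio of the two optimal rates is unbounded at fixed $H$ and $N$.

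**Techniques.** Our algorithm combines the vote of the halving algorithm (Littlestone, 1988) with optimism through posterior quantiles (Kaufmann et al., 2012). Its analysis uses an inequality of Maurey (1991). Moving a sample into a rare set one coordinate at a time is the idea behind computational concentration of measure (Etesami et al., 2020; Beigi et al., 2025). In our problem the target set changes with the states that the agent encounters.

## 2 Problem formulation

States lie in $\mathbb R^{d_S}$, and the action set $\mathcal A$ has $N\ge2$ elements. Let $\mathcal Z=\mathbb R^{d_S}\times\mathcal A$ and $d=d_S+1$. The unknown function $f=[f_R,f_S]:\mathcal Z\to\mathbb R^d$ gives the reward and the next state. As in Bayrooti et al. (2025), an agent that plays $z_{h,k}=(s_{h,k},a_{h,k})$ at step $h$ of episode $k$ observes $f(z_{h,k})$ exactly. Initial states lie in a convex set $\mathcal S$ and may depend on the observations of earlier episodes. The regret is
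$$\operatorname{Regret}(T)=\sum_{k=1}^K\Big(V_1^\star(s_{1,k})-\sum_{h=1}^Hf_R(z_{h,k})\Big).$$
Each term of the outer sum is nonnegative.

A general *learner* may base each action on all earlier observations. A *Markov learner* selects maps $\pi_{1,k},\dots,\pi_{H,k}$ from states to actions at the start of episode $k$, possibly at random, and follows them. The latter is the protocol of Bayrooti et al.

**Gaussian process modeling.** We allow a known mean and a known input map.

**Assumption 1.** We have $f(z)=f_0(z)+g(x(z))$. The maps $f_0:\mathcal Z\to\mathbb R^d$ and $x:\mathcal Z\to\mathcal X$ are known and Borel, and $\mathcal X\subset\mathbb R^p$ is closed. The process $g$ is a centered $\mathbb R^d$-valued GP with continuous paths and a known kernel.

The zero-mean model is the case $f_0=0$, $x(z)=z$. A *model* $\phi$ is any function of the above form with $g$ continuous, and $V_h^\phi$ denotes its optimal value function. We write $\mu_k(z)$ and $\Sigma_k(z)$ for the exact posterior mean and covariance of $f(z)$ at the start of episode $k$.

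**Coregionalization.** In the linear model of coregionalization (LMC), the kernel of $g$ is $\mathbf A\kappa(x,x')$ with $\mathbf A\succeq0$. For this case we take $\mathcal X=[0,1]^p$, $\kappa(x,x)=1$, and $1-\kappa(x,x')\le C_\kappa\|x-x'\|^a$ for some $a>0$. Matérn and RBF kernels qualify. Then $\Sigma_k(z)=\sigma_k^2(x(z))\mathbf A$, where $\sigma_k$ is the posterior standard deviation under $\kappa$. Put
$$\Lambda_n=\lambda_1+\dots+\lambda_n,\qquad m=\lceil H\log_2N\rceil,$$
with $\lambda_i=0$ for $i>d$.

Given $x_1,\dots,x_K\in\mathcal X$, let $w_k$ be the standard deviation at $x_k$ of a scalar $\mathrm{GP}(0,\kappa)$ conditioned on its values at $x_1,\dots,x_{k-1}$. Define
$$W_K=\sup_{x_1,\dots,x_K}\sum_{k=2}^Kw_k .$$
For $K\ge2$ and nonconstant $\kappa$, this is at least a positive constant depending on $\kappa$.

## 3 Reinforcement learning with GP voting

Call a model *regular* if its transitions keep $\mathcal S$ invariant and each $V_h^\phi$ is $u_G$-Lipschitz on $\mathcal S$. Fix a Borel set $\mathcal G$ of regular models, and let $L=\sqrt{1+u_G^2}$.

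In each episode, the optimistic models vote on every action, and those that lose a vote are removed. An unlucky observation could leave the survivors with no posterior mass. The algorithm therefore conditions on a nearby value under which they keep enough mass.

> **Algorithm 1: RL with GP Voting (RL-GPV), episode $k$.**
>
> **Require:** a level $\varepsilon$ and a Borel set $\mathcal G_k\subset\mathcal G$ determined by the past.
>
> 1. Let $P_1$ be the posterior. If $P_1(\mathcal G_k)\le\varepsilon$, play this episode arbitrarily and go to line 5.
> 2. Let $\tau=\sup\{t:P_1(\phi\in\mathcal G_k,\ V_1^\phi(s_1)\ge t)\ge\varepsilon\}$.
> 3. Let $E_1=\{\phi\in\mathcal G_k:V_1^\phi(s_1)\ge\tau\}$.
> 4. For $h=1,\dots,H$:
>    - Each $\phi\in E_h$ votes for its optimal action at $(h,s_h)$, with ties broken in a fixed order. Play the action $a_h$ whose voters have the largest $P_h$-mass, and let $E_{h+1}$ be those voters.
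>    - Factor the covariance of $P_h$ at $z_h$ as $B_hB_h^\top$, where $B_h$ has full column rank. Observe $f(z_h)$. Define $\xi_h$ by $f(z_h)=\mathbb E[f(z_h)\mid\text{all earlier real observations}]+B_h\xi_h$.
>    - Let $P_h^v$ be $P_h$ conditioned on the value at $z_h$ being its $P_h$-mean plus $B_hv$. Choose $v_h$ attaining at least half of $\sup_vP_h^v(E_{h+1})e^{-\|v-\xi_h\|^2/4}$. Set $P_{h+1}=P_h^{v_h}$.
> 5. Update the posterior with the real observations only.

Gaussian conditional covariances do not depend on the observed values. Hence $P_h$ has the same covariance as the true posterior before step $h$, and $\xi_h$ is standard Gaussian given the past. The near-maximizers can be chosen universally measurably (Bertsekas and Shreve, 1978, Proposition 7.50).

## 4 Analysis

### 4.1 Concentration and confidence intervals

The first lemma bounds the cost of shifting an observation, in any dimension.

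**Lemma 1 (Maurey, 1991).** Let $\xi\sim\mathcal N(0,\mathbf I_n)$, and let $q:\mathbb R^n\to[0,1]$ be Borel with $\mathbb Eq(\xi)>0$. Put $q^\square(y)=\sup_vq(v)e^{-\|v-y\|^2/4}$. Then
$$\mathbb E[1/q^\square(\xi)]\le1/\mathbb Eq(\xi).$$

*Proof.* Let $J(y)=e^{-\|y\|^2/2}$, $F=qJ$ and $G=J/q^\square$. Then
$$F(v)G(y)\le e^{\|v-y\|^2/4}J(v)J(y)=J\big(\tfrac{v+y}2\big)^2 .$$
The Prékopa–Leindler inequality gives $\int F\int G\le(\int J)^2$. ∎

The second lemma is a standard confidence bound, proved in Appendix A.

**Lemma 2.** In the LMC, let $\Pi_n$ project onto the $\min(n,d)$ leading eigenvectors of $\mathbf A$. There is $\beta\le C\sqrt{\log(2K/\varepsilon)}$, with $C$ depending only on $\kappa$, such that with posterior probability at least $1-\varepsilon$,
$$\|\Pi_n(f(z)-\mu_k(z))\|\le\beta\sqrt{\Lambda_n}\,\big(\sigma_k(x(z))+1/K\big)\quad\text{for all }z.\tag{1}$$

### 4.2 Performance analysis of RL-GPV

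**Theorem 1 (General kernels).** Under Assumption 1, run RL-GPV with $\mathcal G_k=\mathcal G$ and $\varepsilon=\delta/(2K)$. With probability at least $1-\delta$, either $f\notin\mathcal G$ or
$$\operatorname{Regret}(T)\le LD\sum_{k=1}^K\sum_{h=1}^H\|\Sigma_k(z_{h,k})\|_{\rm op}^{1/2},\qquad D=2\sqrt{H\log(2N)+2\log(1/\varepsilon)} .$$

The prior need not be concentrated on regular models. The guarantee covers the realizations that belong to $\mathcal G$.

**Theorem 2 (Coregionalized kernels).** In the LMC, RL-GPV with suitable $\mathcal G_k$ and $\varepsilon$ has the following guarantee. With probability at least $1-\delta$, either $f\notin\mathcal G$ or
$$\operatorname{Regret}(T)\le CLH(1+W_K)\sqrt{\Lambda_m\log(2K/\delta)},$$
where $C$ depends only on $\kappa$. A Markov learner achieves the same guarantee with $\operatorname{tr}\mathbf A$ in place of $\Lambda_m$.

The proof of Theorem 2 is in Appendix A.

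**Remark 1.** Let $\gamma$ be the maximal information gain of $\kappa$ from $T$ observations at unit noise. Appendix C shows that
$$H(1+W_K)\le\sqrt{3T\gamma}+3H\gamma.\tag{2}$$
For $\mathbf A=\mathbf I_d$, the bound of Bayrooti et al. is $\tilde{\mathcal O}(\sqrt{dT\gamma})$. Theorem 2 replaces $d$ in this leading term by $\min(d,m)$.

### 4.3 Proof of Theorem 1

Fix an episode, and condition on the past and on $s_1$. We show that with probability at least $1-2\varepsilon$, either $f\notin\mathcal G_k$ or some $\phi\in\mathcal G_k$ satisfies both
$$V_1^\star(s_1)-\sum_hf_R(z_h)\le L\sum_h\|\phi(z_h)-f(z_h)\|\tag{3}$$
and, for every $h$ and every orthogonal projection $\Pi$,
$$\|\Pi(\phi(z_h)-f(z_h))\|\le D\,\|\Pi\Sigma_k(z_h)\Pi\|_{\rm op}^{1/2}.\tag{4}$$
Taking $\Pi=\mathbf I$ and a union bound over episodes then proves the theorem. The claim is immediate if $P_1(\mathcal G_k)\le\varepsilon$, so assume otherwise.

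**Step 1: Optimism.** The function of $t$ in line 2 is nonincreasing and left-continuous. Hence $\tau$ is finite, $P_1(E_1)\ge\varepsilon$, and
$$\Pr\big(f\in\mathcal G_k,\ V_1^\star(s_1)>\tau\big)\le\varepsilon.$$

**Step 2: Bounding the total shift.** Define
$$M_h=\frac{\exp\big(\frac14\sum_{j<h}\|v_j-\xi_j\|^2\big)}{P_h(E_h)} .$$
The function $q(v)=P_h^v(E_{h+1})$ is determined before $\xi_h$ is observed. Its Gaussian mean is $P_h(E_{h+1})$, which is at least $P_h(E_h)/N$ by the vote. The choice of $v_h$ gives
$$P_{h+1}(E_{h+1})\,e^{-\|v_h-\xi_h\|^2/4}\ge\tfrac12q^\square(\xi_h)>0 .$$
Lemma 1 now yields $\mathbb E[M_{h+1}\mid\text{past}]\le2NM_h$, so $\mathbb EM_{H+1}\le(2N)^H/\varepsilon$. Since $P_{H+1}(E_{H+1})\le1$, Markov's inequality shows that with probability at least $1-\varepsilon$,
$$\sum_h\|v_h-\xi_h\|^2\le D^2.\tag{5}$$

**Step 3: Selecting a model.** The measure $P_{H+1}$ gives $E_{H+1}$ positive mass and has zero variance at $z_1,\dots,z_H$. So some $\phi\in E_{H+1}$ agrees with the mean of $P_{H+1}$ at these points. Likewise, $f$ almost surely agrees there with the true posterior mean.

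The $j$th conditioning adds $C_j(z)v_j$ to the mean of $P_j$ at $z$, for some matrix $C_j(z)$. It adds $C_j(z)\xi_j$ to the true mean, with the same matrix, and subtracts $C_j(z)C_j(z)^\top$ from both covariances. Therefore
$$\phi(z_h)-f(z_h)=\sum_{j=1}^HC_j(z_h)(v_j-\xi_j),\qquad\sum_{j=1}^HC_j(z_h)C_j(z_h)^\top\preceq\Sigma_k(z_h).$$
These relations are algebraic, so they hold for adaptively chosen points. The block matrix $\Pi[C_1(z_h),\dots,C_H(z_h)]$ has norm at most $\|\Pi\Sigma_k(z_h)\Pi\|_{\rm op}^{1/2}$. Thus (5) implies (4).

**Step 4: Bounding the episode regret.** The model $\phi$ won every vote, so $a_h$ is optimal for $\phi$ at the real state $s_h$. If $f\in\mathcal G_k$, all states below lie in $\mathcal S$, and
$$V_h^\phi(s_h)=\phi_R(z_h)+V_{h+1}^\phi(\phi_S(z_h))\le f_R(z_h)+V_{h+1}^\phi(s_{h+1})+L\|\phi(z_h)-f(z_h)\|.$$
Outside the event of Step 1, we have $V_1^\star(s_1)\le\tau\le V_1^\phi(s_1)$. Summing over $h$ gives (3). ∎

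### 4.4 Lower bounds

Our lower bounds satisfy the full smoothness assumption of Bayrooti et al.

**Assumption 2.** Each $V_h^\phi$ is twice differentiable, with $\|\nabla V_h^\phi\|\le u_G$ and $\|\nabla^2V_h^\phi\|_{\rm op}\le u_H$ on $\mathcal S$.

An *instance* specifies $f_0$, the input map and the rule for initial states. The learner knows all three.

**Theorem 3.** Fix a base kernel $\kappa$, points $x_1,\dots,x_K\in\mathcal X$ and a positive definite $r\times r$ matrix $\mathbf A$. Let $H\ge4$, $N\ge2$ and $u_G,u_H>0$. For each claim below there is an LMC instance on $\mathcal S=\mathbb R^{r+3}$, with matrix $\mathbf A$ padded by zeros, in which every model in the support of the prior satisfies Assumption 2. The constant $c>0$ is absolute.

**(a)** For every learner, with probability at least $1/25$,
$$\operatorname{Regret}(T)\ge c\,u_GH\sqrt{\Lambda_m}\sum_{k=2}^Kw_k .$$

**(b)** For every Markov learner, with probability at least $1/25$,
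$$\operatorname{Regret}(T)\ge c\sum_{k=2}^K\min\{u_G\rho_k,\ u_H\rho_k^2\},\qquad\rho_k=Hw_k\sqrt{\operatorname{tr}\mathbf A}.$$
On this instance a learner with one bit of memory has zero regret.

In (a), the agent must guess the signs of the prediction error in the leading directions before seeing it. In (b), the environment shows the agent the error and then retains its sign pattern only up to a global sign. Getting that one sign wrong costs the length of the whole error vector. Appendix B gives the proof.

To obtain the table in Section 1.1, choose points with $\sum_{k\ge2}w_k\ge W_K/2$ and use $\min\{u_G\rho,u_H\rho^2\}\ge u_G\rho-u_G^2/(4u_H)$.

**Remark 2.** A known mean is needed if Assumption 2 is to hold nontrivially on the whole support. With zero mean the support is closed under scaling, which forces $V_H^\phi=\max_a\phi_R(\cdot,a)$ to be constant. By backward induction all value functions are then constant.

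### 4.5 The role of the Hessian

The bound in Theorem 3(b) weakens when $\rho_k<u_G/u_H$. The next result shows that a Hessian bound does help Markov learners once the error is uniformly below this scale.

**Proposition 1.** In the LMC with $\mathcal S=\mathbb R^{d_S}$, suppose that every model in the support satisfies Assumption 2. Let $\bar\sigma=\sup_x\sigma_k(x)$ and $\rho=H\sup_z\|f(z)-\mu_k(z)\|$. With probability at least $1-\delta$, the regret in episode $k$ of the optimal policy of $\mu_k$ is at most
$$2LH\bar\sigma\sqrt{2\lambda_1\log(2N^H/\delta)}+12\sqrt{Lu_H}\,\rho^{3/2}+3u_H\rho^2 .$$

The trace enters only through $\rho$. The last two terms are $o(L\rho)$ as $\rho u_H/L\to0$. The proof is in Appendix C.

## 5 Examples

**Kernel complexity.** For the Matérn kernel with $1/2<\nu<p$, Iwazaki (2025, Lemma 3) gives $W_K=\tilde{\mathcal O}(K^{1-\nu/p})$. Conversely, the Gram matrix of $K$ grid points has least eigenvalue $\Omega(K^{-2\nu/p})$ (Wendland, 2005, Theorem 12.3), and each $w_k^2$ is at least this eigenvalue. For $u_G\ge1$ the optimal regret is therefore
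$$\tilde\Theta\big(u_GH\sqrt{\Lambda_m}\,K^{1-\nu/p}\big).$$
Now take $\mathbf A=\mathbf I_r$, $H=4$, $N=2$ and $u_G=u_H=1$. RL-GPV has regret $\tilde{\mathcal O}(K^{1-\nu/p})$ uniformly in $r$. Every Markov learner has worst-case regret $\Omega(K)$ once $r\ge K^{2\nu/p}$.

**Multi-output kernel structure.** Consider $r\ge m$ outputs with unit variances and common correlation $\varrho\in[0,1]$. Then
$$\operatorname{tr}\mathbf A=r,\qquad\Lambda_m=\varrho r+(1-\varrho)m.$$
As $\varrho$ grows, the information gain decreases. The Markov rate stays the same, and the rate for general learners increases by a factor of up to $\sqrt{r/m}$. More generally, the spectrum of $\mathbf A$ majorizes its diagonal, so independent outputs minimize $\Lambda_m$ for any given marginal variances.

This comparison is between correctly specified priors. It is consistent with the experiments of Bayrooti et al., in which modeling the correlations of a fixed environment works better than ignoring them.

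## 6 Conclusion

We determined how the optimal regret of deterministic GP MDPs depends on the output covariance. A learner that adapts within episodes pays for about $H\log_2N$ leading eigenvalues. With Lipschitz values, a learner that commits to a Markov policy pays for all of them, so no sharper analysis of episodic Thompson sampling can remove the number of outputs.

**Limitations.** RL-GPV is not computationally efficient, and we assume finitely many actions and exact observations. The quantity $W_K$ still depends on the input dimension of the kernel. The lower bounds use a discontinuous known mean and input map, and initial states that depend on past observations. For Markov learners with fixed $u_H$ and $K\to\infty$, our bounds leave the leading factor between $\sqrt{\Lambda_m}$ and $\sqrt{\operatorname{tr}\mathbf A}$. Proposition 1 does not close this gap, because it does not account for exploration.

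## References

- Bayrooti, Vakili, Prorok and Ek (2025). No-regret Thompson sampling for finite-horizon Markov decision processes with Gaussian processes. *NeurIPS*. arXiv:2510.20725.
- Beigi, Etesami, Mahmoody and Najafi (2025). New algorithmic directions in optimal transport and applications for product spaces. arXiv:2509.21502.
- Bertsekas and Shreve (1978). *Stochastic Optimal Control: The Discrete-Time Case*.
- Chowdhury and Gopalan (2019). Online learning in kernelized Markov decision processes. *AISTATS*.
- Chowdhury and Gopalan (2021). No-regret algorithms for multi-task Bayesian optimization. *AISTATS*.
- Curi, Berkenkamp and Krause (2020). Efficient model-based reinforcement learning through optimistic policy search and planning. *NeurIPS*.
- Domingues, Ménard, Kaufmann and Valko (2021). Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. *ALT*.
- Duff (2002). *Optimal Learning: Computational Procedures for Bayes-Adaptive Markov Decision Processes*. PhD thesis.
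- Etesami, Mahloujifar and Mahmoody (2020). Computational concentration of measure: optimal bounds, reductions, and more. *SODA*.
- Flynn, Watson, Posner and Peters (2026). Posterior sampling reinforcement learning with Gaussian processes for continuous control: sublinear regret bounds for unbounded state spaces. arXiv:2603.08287.
- Iwazaki (2025). Gaussian process upper confidence bound achieves nearly optimal regret in noise-free Gaussian process bandits. *NeurIPS*. arXiv:2502.19006.
- Kakade, Krishnamurthy, Lowrey, Ohnishi and Sun (2020). Information theoretic regret bounds for online nonlinear control. *NeurIPS*.
- Kaufmann, Cappé and Garivier (2012). On Bayesian upper confidence bounds for bandit problems. *AISTATS*.
- Littlestone (1988). Learning quickly when irrelevant attributes abound. *Machine Learning*.
- Maurey (1991). Some deviation inequalities. *Geometric and Functional Analysis*.
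- Wendland (2005). *Scattered Data Approximation*.

## A Proof of Theorem 2

### A.1 Proof of Lemma 2

In the eigenbasis of $\mathbf A$, the $i$th coordinate of $f(z)-\mu_k(z)$ is $\sqrt{\lambda_i}\,\zeta_i(x(z))$. Here each $\zeta_i$ is a centered scalar GP with standard deviation $\sigma_k$.

The process $\zeta_i/(\sigma_k+1/K)$ has variance at most one. Since $|\sigma_k(x)-\sigma_k(x')|\le\|\zeta_i(x)-\zeta_i(x')\|_{L^2}$, its increments have $L^2$ norm at most
$$2K\|\zeta_i(x)-\zeta_i(x')\|_{L^2}\le2K\sqrt{2C_\kappa}\,\|x-x'\|^{a/2}.$$
Let $S_i=\sup_x|\zeta_i(x)|/(\sigma_k(x)+1/K)$. Dudley's entropy bound gives $\mathbb ES_i\le\beta_0:=C\sqrt{\log2K}$. The Borell–TIS inequality gives $\Pr(S_i>\beta_0+t)\le e^{-t^2/2}$, so $\mathbb Ee^{S_i^2/8}\le2e^{\beta_0^2/4}$.

By convexity, the same moment bound holds with $S_i^2$ replaced by $\sum_{i\le n}\lambda_iS_i^2/\Lambda_n$. Markov's inequality proves (1) with $\beta^2=2\beta_0^2+8\log(2/\varepsilon)$. ∎

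### A.2 Bounding the regret

Let $\varepsilon=\delta/(3K)$, and let $\mathcal G_k$ consist of the models in $\mathcal G$ that satisfy (1) with $n=m$. With probability at least $1-\delta$, either $f\notin\mathcal G$, or in every episode $f\in\mathcal G_k$ and (3) and (4) hold.

Apply (1) to both $f$ and $\phi$, and apply (4) with $\Pi=\mathbf I-\Pi_m$. Writing $\sigma=\sigma_k(x(z_h))$, we get
$$\|\phi(z_h)-f(z_h)\|\le2\beta\sqrt{\Lambda_m}\,(\sigma+1/K)+D\sqrt{\lambda_{m+1}}\,\sigma.$$
Now $D^2\le16m\log(1/\varepsilon)$ and $m\lambda_{m+1}\le\Lambda_m$. The right side is therefore at most $C\sqrt{\Lambda_m\log(2K/\delta)}\,(\sigma+1/K)$.

Let $x_k$ be the input of episode $k$ with the largest $\sigma_k$. The inputs $x_1,\dots,x_{k-1}$ were observed earlier, so $\sigma_k(x_k)\le w_k$. Hence $\sum_k\sigma_k(x_k)\le1+W_K$, and summing (3) proves the first claim.

For the Markov learner, define $\mathcal G_k$ with $n=d$ and follow the optimal policy of any $\phi\in E_1$. Steps 1 and 4 of Section 4.3 give (3). Inequality (1) then bounds the entire error, with $\Lambda_d=\operatorname{tr}\mathbf A$. ∎

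## B Proof of Theorem 3

After a rotation, $\mathbf A=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$. Let $g\sim\mathrm{GP}(0,\mathbf A\kappa)$. We first build systems whose states include a discrete label, and then embed them in Euclidean space.

### First step: The common construction

A state is $(\ell,y,t)$, with $y\in\mathbb R^r$ and $t\in\mathbb R$. The label $\ell$ ranges over a countable set. It records an index $k\le K$, an offset $b\in\mathbb Q^r$, a stage $j\le H+1$ and a list of signs.

Each step advances the stage by one. Stage $H+1$ is absorbing, with zero reward and input $x_1$. The label determines an input $x(\ell)$, and the next value of $y$ is $g(x(\ell))$. All other updates are known.

Fix $J<H$ and $n\le r$. For $e\in\{\pm1\}^n$, define the unit vector
$$u(e)=\Lambda_n^{-1/2}\big(e_1\sqrt{\lambda_1},\dots,e_n\sqrt{\lambda_n},0,\dots,0\big).$$
An episode has two phases.

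- *Choice phase, stages $1,\dots,J$.* These stages set $t$ to zero and determine $e$, as specified below. Their inputs are $x_1$ or $x_k$, and the input at stage $J$ is $x_k$.
- *Payoff phase, stages $J+1,\dots,H$.* Actions have no effect, the input is $x_k$, and $t$ increases by $\langle u(e),y-b\rangle$. Stage $H$ pays $\psi_k(t+\langle u(e),y-b\rangle)$.

All other rewards are zero. With $Y=g(x_k)$, the return is
$$\psi_k\big((H-J)\langle u(e),Y-b\rangle\big).$$
Each $\psi_k$ will be smooth and bounded, with $|\psi_k'|\le u_G/4$ and $|\psi_k''|\le u_H/4$.

Consider the value at any time step of a state in payoff stage $j$. It is zero if too few steps remain to collect the reward. Otherwise it is
$$\psi_k\big(t+\langle u(e),y-b\rangle+(H-j)\langle u(e),Y-b\rangle\big).$$
For every $g$, its gradient and Hessian in $(y,t)$ have norms at most $u_G/2$ and $u_H/2$. In the choice phase, values will not depend on $(y,t)$.

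Episode $k$ starts at stage 1 with index $k$ and $y=0$, $t=0$. Whatever the learner does, the earlier episodes reveal exactly $g(x_1),\dots,g(x_{k-1})$. Given the past, $Y$ is therefore Gaussian with covariance $w_k^2\mathbf A$.

If $k=1$ or $w_k=0$, take $b=0$ and ignore the episode. Otherwise the environment chooses $b\in\mathbb Q^r$ so close to the conditional mean that the law of $Y$ is within total variation distance $1/50$ of the law of
$$b+w_k\mathbf A^{1/2}\xi,\qquad\xi\sim\mathcal N(0,\mathbf I_r).\tag{6}$$
Under (6),
$$\langle u(e),Y-b\rangle=\frac{w_k}{\sqrt{\Lambda_n}}\sum_{i\le n}\lambda_ie_i\xi_i .$$
Its maximum over $e$ is $w_k\sqrt{\Lambda_n}\,Z$, where $Z=\sum_{i\le n}\lambda_i|\xi_i|/\Lambda_n$. Since $\mathbb EZ=\sqrt{2/\pi}$ and $\mathbb EZ^2\le1$, the Paley–Zygmund inequality gives
$$\Pr(Z\ge1/3)\ge(\sqrt{2/\pi}-1/3)^2>1/5.\tag{7}$$

### Second step: The regret in one episode

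**Part (a).** Let $J=\lfloor H/2\rfloor$ and $n=\min\{r,J\lfloor\log_2N\rfloor\}$. Since $6J\lfloor\log_2N\rfloor\ge m$, we have $\Lambda_n\ge\Lambda_m/6$.

Each action in the choice phase appends a block of $\lfloor\log_2N\rfloor$ signs to the label, and every block is available. The first $n$ signs form $e$. The input before stage $J$ is $x_1$. Values in this phase do not depend on $(y,t)$.

Take $\psi_k(t)=(u_GM/4)\tanh(t/M)$, with $M\ge H\sqrt{\operatorname{tr}\mathbf A}$ large enough for the bound on $\psi_k''$. Then $\psi_k(t)\ge u_Gt/8$ on $[0,M]$.

Every learner fixes $e$ before seeing $Y$. Under (6), and conditionally on $(|\xi_i|)_i$, its return is nonpositive with probability at least $1/2$, by symmetry. By (7), with probability at least $1/10$ its regret in the episode is at least
$$\psi_k\big(Hw_k\sqrt{\Lambda_n}/6\big)\ge\alpha_k:=u_GHw_k\sqrt{\Lambda_n}/48 .$$

**Part (b).** Let $J=3$ and $n=r$. Signs are taken coordinatewise, with $\operatorname{sgn}0=1$. The choice phase is as follows.

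1. The action has no effect and the input is $x_k$, so the next state has $y=Y$.
2. The action has no effect. The label records $e^\circ=\operatorname{sgn}(y_1-b_1)\operatorname{sgn}(y-b)$. The input is $x_1$, which overwrites $y$.
3. One action sets $e=e^\circ$, and the others set $e=-e^\circ$.

Fix a smooth nondecreasing $\theta$ with $\theta=0$ on $(-\infty,0]$ and $\theta=1$ on $[1,\infty)$. Put
$$\psi_k(t)=-\alpha_k\,\theta(-12t/\rho_k),\qquad\alpha_k=c_0\min\{u_G\rho_k,u_H\rho_k^2\},$$
with $\psi_k=0$ if $\rho_k=0$. A small absolute constant $c_0$ gives the required derivative bounds.

For any $g$ and any $e^\circ$, one of the two choices makes $\langle u(e),Y-b\rangle\ge0$. The optimal value is thus zero throughout the choice phase. A learner that remembers $\operatorname{sgn}(Y_1-b_1)$ attains it.

Given the past, the state at stage 3 depends on $Y$ only through $e^\circ$. Under (6), the variables $\operatorname{sgn}\xi_1$, $e^\circ$ and $(|\xi_i|)_i$ are independent. A Markov learner therefore selects $e=-\operatorname{sgn}\xi$ with probability $1/2$, independently of $Z$.

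If it does so and $Z\ge1/3$, the argument of $\psi_k$ is at most $-(H-3)w_k\sqrt{\operatorname{tr}\mathbf A}/3\le-\rho_k/12$. Its regret in the episode is then $\alpha_k$. By (7), this has probability at least $1/10$.

### Third step: The total regret

In either part, let $I_k$ indicate that the regret in episode $k$ is at least $\alpha_k$. Under the true law, $\mathbb EI_k\ge1/10-1/50=2/25$.

There is nothing to prove if $\sum_{k\ge2}\alpha_k=0$. Otherwise, the ratio $\sum_{k\ge2}\alpha_kI_k/\sum_{k\ge2}\alpha_k$ lies in $[0,1]$ and has mean at least $2/25$. It is therefore at least $1/25$ with probability at least $1/25$. This gives both bounds.

### Fourth step: Embedding in Euclidean space

Identify the labels with the integers, and let $\chi(s)=\cos^4(\pi s)$. Fix a large $R$. For a state $(\eta_1,\eta_2,y,t)\in\mathbb R^{r+3}$, let $\ell$ be the integer nearest to $\eta_1/R$. Define its weight by
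$$\omega=\chi(\eta_1/R)\,\chi(\eta_2/R).$$
The reward is $\omega$ times the labelled reward. The input and the updates of $y$ and $t$ are unchanged. If the next label is $\ell'$, set $\eta_1'=R\ell'$ and choose $\eta_2'\in[0,R/2]$ with $\chi(\eta_2'/R)=\omega$. This has the form of Assumption 1, with $g$ acting on the $y$ coordinates.

The weight is nonnegative and constant along trajectories. The optimal value is therefore $\omega V_h^\circ(\ell,y,t)$, where $V_h^\circ$ is the labelled value.

The functions $V_h^\circ$ and their first two derivatives are bounded uniformly in $g$ and $\ell$. Also, $\chi$ vanishes with its first three derivatives wherever $\ell$ changes. The product is thus twice differentiable on $\mathbb R^{r+3}$, with gradient norm at most $u_G/2+\mathcal O(1/R)$ and Hessian norm at most $u_H/2+\mathcal O(1/R)$. Assumption 2 holds for large $R$.

Starting from $\eta_1=R\ell$ and $\eta_2=0$ reproduces the labelled system exactly. ∎

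## C Auxiliary proofs

### C.1 Proof of Proposition 1

Write $\mu=\mu_k$, $\Delta=f-\mu$ and $U_h^\phi(y)=y_R+V_h^\phi(y_S)$. For $\phi\in\{\mu,\mu+\Delta,\mu-\Delta\}$, the Bellman recursion gives $\|U_h^\phi-U_h^\mu\|_\infty\le L\rho$. Landau's inequality $\|F'\|_\infty^2\le2\|F\|_\infty\|F''\|_\infty$, applied along lines, then gives
$$\|\nabla U_h^\phi-\nabla U_h^\mu\|\le2\sqrt{Lu_H\rho}.$$

Put $t_h(z)=\langle\nabla U_{h+1}^\mu(\mu(z)),\Delta(z)\rangle$ and $Q=2\sqrt{Lu_H}\rho^{3/2}+u_H\rho^2/2$. By Taylor's theorem, for all three models and both signs,
$$\big|U_{h+1}^\phi(\mu(z)\pm\Delta(z))-U_{h+1}^\phi(\mu(z))\mp t_h(z)\big|\le Q/H.\tag{8}$$

Let $M$ be the maximum of $|\sum_ht_h(z_h)|$ over the $N^H$ trajectories of the model $\mu$ from $s_1$. Unrolling the Bellman equation with (8) gives
$$V_1^{\mu\pm\Delta}(s_1)\le V_1^\mu(s_1)+M+Q.\tag{9}$$

Now consider the real trajectory. Let $G$ be its return and $t=\sum_ht_h(z_h)$. Its actions are optimal for $\mu$, so (8) gives
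$$G\ge V_1^\mu(s_1)+t-Q.\tag{10}$$
For the reflected model $\phi=\mu-\Delta$, two uses of (8) give
$$V_h^\phi(s_h)\ge U_{h+1}^\phi(\phi(z_h))\ge U_{h+1}^\phi(f(z_h))-2t_h(z_h)-2Q/H.$$
Hence $V_1^\phi(s_1)\ge G-2t-2Q$. Together with (9) and (10), this yields $-t\le M+4Q$. Using (9) and (10) once more,
$$V_1^\star(s_1)-G\le2M+6Q.$$

Finally, the trajectories of $\mu$ are determined by the past. Each sum defining $M$ is therefore a centered Gaussian with standard deviation at most $LH\bar\sigma\sqrt{\lambda_1}$. A union bound completes the proof. ∎

### C.2 Proof of inequality (2)

Observe each of $x_1,\dots,x_K$ exactly $H$ times with unit noise. Noisy conditional variances are at least the exact ones, so
$$\gamma\ge\tfrac12\sum_{k=1}^K\log(1+Hw_k^2),$$
where $w_1=1$. Hence $\sum_k\min(1,Hw_k^2)\le3\gamma$.

At most $3\gamma$ indices have $Hw_k^2>1$, and each contributes at most $H$ to $\sum_kHw_k$. By Cauchy–Schwarz, the others contribute at most $\sqrt{3T\gamma}$ in total. ∎
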